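\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{definition}{Def.}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\UCB}{\mathrm{UCB}}
\newcommand{\LCB}{\mathrm{LCB}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bP}{\bm{\mathcal{P}}}
\newcommand{\bpi}{\bm{\pi}}

\title{A Short Regret Analysis of Optimistic Equilibrium Computation\\ via Peak Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the dynamic regret bound of Sessa, Kamgarpour and Krause for \textsc{H-MARL}, an optimistic algorithm for general-sum Markov games with unknown continuous dynamics. We give a one-page proof that imports no lemma. It tracks a single number per episode, the \emph{peak uncertainty} of the model along the played trajectory. The expected peak bounds every agent's incentive to deviate, and the realized peaks have a small sum by Cauchy--Schwarz. Markov's inequality connects the two. Under the same assumptions, the resulting bound is smaller than the original one by a factor of order $\sqrt H$, where $H$ is the horizon. We also correct two slips in the published constant, and show by an example that both corrections are necessary.
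\end{abstract}

\section{Introduction}

In model-based Multi-Agent Reinforcement Learning (MA-RL), agents must learn the dynamics of their environment while they play. The \textsc{H-MARL} algorithm of \citet{sessa2022} does this through optimism. It evaluates each agent under the plausible dynamics most favorable to that agent, and plays an equilibrium of the resulting \emph{hallucinated} game. Their main theorem bounds each agent's \emph{dynamic regret} after $T$ episodes of length $H$ by $\bar L H^{1.5}\sqrt{T\I_T}$. Here $\I_T$ measures how slowly the statistical model learns, and $\bar L$ collects Lipschitz and confidence parameters.

The published proof follows the model's uncertainty at all $TH$ time steps, and it delegates its two technical steps to other papers. In this work, we show that it is enough to follow the \emph{largest} uncertainty in each episode, and that both steps then take a few lines.

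\subsection{Related Work}

The closest work is the proof of \citet{sessa2022}. It first derives Lipschitz bounds for the closed-loop dynamics, rewards and uncertainties. It then invokes \citet[Lemma~4]{curi2020}, an induction that bounds the distance between true and hallucinated trajectories by a weighted sum of all earlier uncertainties, and it collapses the resulting double sum. Finally, it passes to conditional second moments and invokes \citet[Lemma~3]{kirschner2018}. That lemma is proved by the method of mixtures, from an exponential martingale inequality and the Bhatia--Davis inequality.

The trajectory argument of \citet{curi2020} has also been adapted to robust RL \citep{curi2021}, mean-field control \citep{pasztor2023} and active exploration \citep{sukhija2023}. Other analyses avoid its exponential dependence on the confidence parameter, but they assume Gaussian noise or change the algorithm \citep{kakade2020,sukhija2025}, so they do not give the theorem considered here. We are not aware of a shorter proof of that theorem in the literature.

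Our ingredients have precedents. Driving two trajectories with the same noise, and the one-step estimate of their distance, come from \citet{curi2020}. The comparison between the hallucinated and the true game is that of \citet{sessa2022}. \citet{fan2021} keep only the most uncertain point of each episode, in order to handle delayed model updates in posterior sampling. Our exponential-moment step is the classical Chernoff argument for adapted variables \citep[see][]{freedman1973}. What we add is an arrangement of these ideas in which the intermediate estimates are no longer needed.

\subsection{Our contributions}

We keep the usual plan of an optimistic analysis and change its execution in two places. First, we pass to the peak uncertainty \emph{before} propagating errors. The error recursion then has a constant forcing term, so there is no weighted sum to unroll and no double sum to collapse. Second, we pass from expected to realized peaks \emph{before} applying Cauchy--Schwarz. No conditional second moment appears, and the inequality $e^{-x}\le 1-x/2$ on $[0,1]$ replaces the imported concentration lemma.

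The complete proof occupies Appendices~\ref{app:lemma} and~\ref{app:main}. It improves $H^{1.5}$ to $H$, and it covers approximate equilibria without a separate argument. The convergence rate to equilibria follows as a corollary.

\section{Problem Setup}

The setting is that of \citet{sessa2022}. There are $N$ agents, with states in $\mathcal S\subseteq\mathbb R^p$ and actions in $\mathcal A^i\subseteq\mathbb R^q$. Agent $i$ has a known reward function $r^i$ and a class $\Pi^i$ of policies $\mathcal S\to\mathcal A^i$. We write $\bpi=(\pi^i,\pi^{-i})$ for a joint policy, $z=(s,\mathbf a)$ for a state with a joint action, and $\|\cdot\|$ for the Euclidean norm.

Starting from a fixed state $s_0$, a transition function $g$ and a joint policy $\bpi$ generate a trajectory and values
\begin{equation}\label{eq:traj}
z_h=(s_h,\bpi(s_h)),\qquad s_{h+1}=g(z_h)+w_h,\qquad V_g^i(\bpi)=\E\sum_{h=0}^{H-1}r^i(z_h).
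\end{equation}
The noise $w_h$ is i.i.d., zero-mean and sub-Gaussian. The true transition function is $f$, and $V^i:=V^i_f$. As in the original work, all maps are taken to be measurable and defined wherever these trajectories go.

\begin{definition}[CCE]
For a distribution $\bP$ over joint policies, let
\[
\gap^i(\bP):=\sup_{\rho\in\Pi^i}\E_{\bpi\sim\bP}\big[V^i(\rho,\pi^{-i})-V^i(\bpi)\big].
\]
We call $\bP$ an $\epsilon$-Coarse Correlated Equilibrium ($\epsilon$-CCE) of the game with payoffs $V^1,\dots,V^N$ if $\gap^i(\bP)\le\epsilon$ for all $i$. The same definition applies to any other payoffs.
\end{definition}

\paragraph{Model-based MA-RL}
The function $f$ is unknown. In round $t$, the learner uses past data to choose a distribution $\bP_t$, draws $\bpi_t\sim\bP_t$, and runs it under $f$ with fresh noise. It observes the list $\mathcal D_t=(z^t_0,\dots,z^t_{H-1})$ and the corresponding transitions.

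\begin{definition}[Dynamic regret]
$R^i(T):=\sum_{t=1}^T\gap^i(\bP_t)$.
\end{definition}

\section{The H-MARL Algorithm}

We recall the statistical model and the algorithm, and then state the guarantees.

\subsection{Calibrating the transition model}

After round $t$, a statistical model supplies a mean $\mu_t(z)\in\mathbb R^p$, coordinate-wise uncertainties $\sigma_t(z)\in\mathbb R^p_{\ge0}$, and a scale $\beta_t\ge0$. The \emph{plausible} transition functions are
\[
\M_t:=\big\{g:\ |g(z)-\mu_t(z)|\le\beta_t\sigma_t(z)\text{ coordinate-wise, for all }z\big\}.
\]
These are the functions $\mu_t+\beta_t\Sigma_t\eta$ with $\eta(\cdot)\in[-1,1]^p$ of \citet{sessa2022}. Here $\Sigma_t$ is the diagonal matrix with entries $\sigma_t$, as is implicit in their proof of optimism.

\begin{assumption}\label{ass:cal}
With probability at least $1-\delta_0$, we have $f\in\M_t$ for all $t\ge0$.
\end{assumption}

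\subsection{Playing the hallucinated game}

Define the optimistic and pessimistic values
\[
\UCB^i_t(\bpi):=\sup_{g\in\M_t}V^i_g(\bpi),\qquad \LCB^i_t(\bpi):=\inf_{g\in\M_t}V^i_g(\bpi).
\]
In round $t$, \textsc{H-MARL} takes $\bP_t$ to be an $\epsilon_t$-CCE of the game with payoffs $\UCB^1_{t-1},\dots,\UCB^N_{t-1}$. It then plays $\bpi_t\sim\bP_t$ and updates the model. The exact algorithm has $\epsilon_t=0$.

\subsection{Theoretical guarantees}

The complexity of the statistical model is measured by
\[
\I_T:=\sup_{\mathcal D_1,\dots,\mathcal D_T}\ \sum_{t=1}^T\sum_{z\in\mathcal D_t}\|\sigma_{t-1}(z)\|^2 ,
\]
where the supremum ranges over all data sequences with $H$ points per round. We suppose $\I_T<\infty$, since otherwise there is nothing to prove. Let $\bar\sigma$ be the supremum of a single term $\|\sigma_{t-1}(z)\|$ over the same range. Then $\bar\sigma\le\sqrt{\I_T}$, so no boundedness assumption is needed.

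\begin{assumption}\label{ass:lip}
For all $i$ and $t$, the functions $f$, $r^i$, $\sigma_t$ and the policies in $\Pi^i$ are Lipschitz, with respective constants $L_f$, $L_r$, $L_\sigma$ and $L_\pi$.
\end{assumption}

With $\bar\beta:=\max_{t<T}\beta_t$, set
\begin{equation}\label{eq:L}
\ell:=\sqrt{1+NL_\pi^2},\qquad \Lambda:=1+\ell\,(L_f+2\bar\beta L_\sigma),\qquad L:=2\bar\beta L_r\,\ell\,\Lambda^{H-1}.
\end{equation}

\begin{thm}[Dynamic regret bound]\label{thm:main}
Under Assumptions~\ref{ass:cal} and~\ref{ass:lip}, fix $T\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta_0-\delta$, \textsc{H-MARL} satisfies, for all agents $i$ at once,
\[
R^i(T)\le 2LH\Big(\sqrt{T\I_T}+\bar\sigma\log\tfrac1\delta\Big)+\sum_{t=1}^T\epsilon_t .
\]
\end{thm}

The proof is in Appendix~\ref{app:proofs}. Its idea is as follows. If $u_t$ is the peak uncertainty in episode $t$, then round $t$ costs at most $\epsilon_t$ plus $LH$ times the conditional mean of $u_t$. On the other hand, $\sum_t u_t^2\le\I_T$ on every run. The same two facts let the learner identify a round that is close to equilibrium.

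\begin{thm}[Convergence to $\epsilon$-CCE]\label{thm:cce}
In the setting of Theorem~\ref{thm:main}, let $\epsilon_t=0$ for all $t$, and let $t^\star\le T$ minimize
\[
\Delta_t:=\max_i\E_{\bpi\sim\bP_t}\big[\UCB^i_{t-1}(\bpi)-\LCB^i_{t-1}(\bpi)\big].
\]
If $\epsilon>0$ and $T\ge 64L^2H^2\I_T/\epsilon^2+8LH\bar\sigma\log(1/\delta)/\epsilon$, then $\bP_{t^\star}$ is an $\epsilon$-CCE of the true game with probability at least $1-\delta_0-\delta$.
\end{thm}

\subsection{Recovering the published bound}\label{sec:compare}

Let $\epsilon_t=0$. Theorem~1 of \citet{sessa2022} reads
\begin{equation}\label{eq:published}
R^i(T)\le\bar LH^{1.5}\sqrt{T\I_T},\qquad
\bar L=\mathcal O\big(N^{H/2}L_\pi^{H/2}(\bar\beta^HL_\sigma^H+L_f^H)+\log\tfrac1\delta\big).
\end{equation}
This abbreviates the estimate reached in their proof, which is
\[
R^i(T)=\mathcal O\Big(LH^{1.5}\sqrt{T\big(\I_T+\log\tfrac1\delta\big)}\Big)
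\]
with a uniform bound on the uncertainties absorbed in the $\mathcal O$. Their explicit constant is our $L$, except that it has $L_\pi$ in place of $L_\pi^2$. They take the same union bound as we do, and write $\delta$ for the total failure probability.

Theorem~\ref{thm:main} gives this estimate for \emph{all} $T$ and $\delta$, with $H$ in place of $H^{1.5}$:
\begin{equation}\label{eq:form1}
R^i(T)\le 3LH\sqrt{T\big(\I_T+\bar\sigma^2\log\tfrac1\delta\big)} .
\end{equation}
It also gives the abbreviated form:
\begin{equation}\label{eq:form2}
R^i(T)\le 4\big(L+\log\tfrac1\delta\big)H\sqrt{T\I_T}\qquad\text{whenever }\sqrt T\ge\min\{L,\log\tfrac1\delta\}.
\end{equation}
For $L_\pi,L_\sigma,\bar\beta\ge1$ we have $L=\mathcal O\big(N^{H/2}L_\pi^{H}(\bar\beta^HL_\sigma^H+L_f^H)\big)$. As in the original, the $\mathcal O$ hides a factor depending on $H$ and $L_r$.

Thus \eqref{eq:form2} departs from a literal reading of \eqref{eq:published} in two ways, and both are forced. First, the power of $L_\pi$ is $H$ rather than $H/2$. The published exponent comes from a square dropped in the proof of their Fact~1, which is harmless when $L_\pi\le1$. Second, $\log(1/\delta)$ cannot enter $\bar L$ additively for all $T$. Appendix~\ref{app:supp} checks the bounds above and shows that \eqref{eq:published} is false if either correction is omitted.

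\section{Conclusions}

We have proved the dynamic regret bound for \textsc{H-MARL} from one scalar recursion, the equilibrium inequality, and one exponential moment. Summarizing each episode by its peak uncertainty loses nothing against the original analysis, and saves a factor of order $\sqrt H$. The exponential dependence on $H$ inside $L$ is unchanged.

\begin{thebibliography}{99}
\bibitem[Freedman(1973)]{freedman1973}
D.~Freedman.
Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product.
\emph{Annals of Probability}, 1(6), 1973.
\end{thebibliography}

\appendix

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:cce}}\label{app:proofs}

\subsection{Bounding value errors via peak uncertainty}\label{app:lemma}

\begin{lem}\label{lem:peak}
Let $t<T$ and suppose $f,g\in\M_t$. Under Assumption~\ref{ass:lip}, for every agent $i$ and joint policy $\bpi$,
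\[
|V^i_g(\bpi)-V^i(\bpi)|\le LH\,\E[u],\qquad u:=\max_{h<H}\|\sigma_t(z_h)\|,
\]
where $(z_h)$ is the trajectory of $\bpi$ under $f$, and the expectation is over its noise.
\end{lem}

\begin{proof}
Let $(\tilde z_h)$ be the trajectory of $\bpi$ under $g$ with the same noise, and let $d_h:=\|\tilde z_h-z_h\|$. The map $s\mapsto(s,\pi^1(s),\dots,\pi^N(s))$ is $\ell$-Lipschitz. Also $\|g-f\|\le2\bar\beta\|\sigma_t\|$ pointwise, since $f,g\in\M_t$. The noise cancels in \eqref{eq:traj}, so for $h<H$,
\[
d_{h+1}\le\ell\,\|g(\tilde z_h)-f(z_h)\|
\le\ell\big(2\bar\beta\|\sigma_t(\tilde z_h)\|+L_fd_h\big)
\le 2\bar\beta\ell u+(\Lambda-1)\,d_h ,
\]
where the last step uses $\|\sigma_t(\tilde z_h)\|\le u+L_\sigma d_h$. Since $d_0=0$ and $\Lambda\ge1$, induction gives $d_h\le2\bar\beta\ell u\,\Lambda^h$. Each of the $H$ rewards therefore changes by at most $L_rd_h\le Lu$. Sum over $h$ and take expectations.
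\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $\E_t$ denote expectation given everything that happens before $\bpi_t$ is drawn. This conditioning fixes $\M_{t-1}$ and $\bP_t$. Define the realized and expected peaks
\[
u_t:=\max_{h<H}\|\sigma_{t-1}(z_h^t)\|\in[0,\bar\sigma],\qquad m_t:=\E_t[u_t].
\]

\emph{One round.} Suppose $f\in\M_{t-1}$. For every agent $i$ and every $\rho\in\Pi^i$,
\begin{align*}
\E_t\big[V^i(\rho,\pi_t^{-i})\big]
&\le\E_t\big[\UCB^i_{t-1}(\rho,\pi_t^{-i})\big] &&\text{($f$ is plausible)}\\
&\le\E_t\big[\UCB^i_{t-1}(\bpi_t)\big]+\epsilon_t &&\text{(choice of $\bP_t$)}\\
&\le\E_t\big[V^i(\bpi_t)\big]+LHm_t+\epsilon_t &&\text{(Lemma~\ref{lem:peak}, for all $g\in\M_{t-1}$).}
\end{align*}
That is,
\begin{equation}\label{eq:round}
\gap^i(\bP_t)\le LHm_t+\epsilon_t .
\end{equation}

\emph{All rounds.} We may assume $\bar\sigma>0$, since otherwise every $m_t$ is zero. By convexity, $e^{-x}\le1-x/2$ on $[0,1]$, so
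\[
\E_t\big[e^{-u_t/\bar\sigma}\big]\le1-\frac{m_t}{2\bar\sigma}\le e^{-m_t/(2\bar\sigma)} .
\]
Conditioning successively on $t=T,\dots,1$ gives $\E\exp\big(\sum_{t\le T}(m_t/2-u_t)/\bar\sigma\big)\le1$. By Markov's inequality, with probability at least $1-\delta$,
\begin{equation}\label{eq:sum}
\sum_{t=1}^Tm_t\le2\sum_{t=1}^Tu_t+2\bar\sigma\log\tfrac1\delta\le2\sqrt{T\I_T}+2\bar\sigma\log\tfrac1\delta .
\end{equation}
The last step is Cauchy--Schwarz, with $\sum_tu_t^2\le\I_T$ by the definition of $\I_T$. With probability at least $1-\delta_0-\delta$, both \eqref{eq:sum} and the event of Assumption~\ref{ass:cal} hold. Summing \eqref{eq:round} over $t$ then proves the theorem for all agents.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cce}}

\begin{proof}
Work on the same event. The first two lines of the display before \eqref{eq:round}, together with $\LCB^i_{t-1}\le V^i$, give $\gap^i(\bP_t)\le\Delta_t$. Lemma~\ref{lem:peak} gives $\Delta_t\le2LHm_t$. Hence, by \eqref{eq:sum} and the condition on $T$,
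\[
\gap^i(\bP_{t^\star})\le\Delta_{t^\star}\le\frac{2LH}{T}\sum_{t=1}^Tm_t
\le4LH\sqrt{\frac{\I_T}{T}}+\frac{4LH\bar\sigma\log(1/\delta)}{T}\le\frac\epsilon2+\frac\epsilon2 .\qedhere
\]
\end{proof}

\section{Supplementary material for Section~\ref{sec:compare}}\label{app:supp}

This section concerns only the comparison with the published constant. The proofs above do not use it.

\paragraph{Converting the bound.}
Write $\lambda=\log(1/\delta)$. By \eqref{eq:round} and $m_t\le\bar\sigma$, we also have $R^i(T)\le LH\bar\sigma T$. So in Theorem~\ref{thm:main} we may replace $\lambda$ by $\min\{T,\lambda\}\le\sqrt{T\lambda}$. Then \eqref{eq:form1} follows from $\sqrt a+\sqrt b\le\sqrt{2(a+b)}$.

Next, $\bar\sigma\le\sqrt{\I_T}$ gives $R^i(T)\le2(L+L\lambda/\sqrt T)H\sqrt{T\I_T}$. If $\sqrt T\ge\min\{L,\lambda\}$, then $L\lambda/\sqrt T\le\max\{L,\lambda\}$, which proves \eqref{eq:form2}.

Finally, let $L_\pi,L_\sigma,\bar\beta\ge1$ and $M=\max\{L_f,\bar\beta L_\sigma\}$. Then $\bar\beta\le M$, $\Lambda\le4\ell M$ and $\ell\le\sqrt{2N}L_\pi$. Therefore
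\[
L\le L_r(4\ell M)^H\le6^HL_r\,N^{H/2}L_\pi^H\big(\bar\beta^HL_\sigma^H+L_f^H\big).
\]

\paragraph{A test instance.}
Take one agent, $\mathcal S=\mathcal A^1=\mathbb R$, $H=7$ and $s_0=0$. Let $f(s,a)=a$ and $r(s,a)=s$, with noise uniform on $\{-1,1\}$. For an integer $K\ge3$, the two available policies are $\pi(s)=Ks$ and $\pi'(s)=K^4/24$. Their values are $V(\pi)=0$ and $V(\pi')=K^4/4$.

Let $\mu_t=f$ and $\beta_t=1$. Each $\sigma_t(s,a)$ will be either $0$ or $\phi(s):=\min\{1,\max\{s,0\}\}$. Both assumptions hold, with $\delta_0=0$, $L_f=L_r=L_\sigma=1$ and $L_\pi=K$.

Suppose $\sigma_{t-1}=\phi$. Run $\pi$ under $f$ and under the plausible function $f+\phi$, with the same noise. The respective states $s_h$ and $\tilde s_h$ satisfy
\[
\tilde s_{h+1}-s_{h+1}=K(\tilde s_h-s_h)+\phi(\tilde s_h),
\]
so all these differences are nonnegative. If $w_0=1$, then $\tilde s_2-s_2=1$, and so $\tilde s_6-s_6\ge K^4$. Hence
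\[
\UCB_{t-1}(\pi)\ge K^4/2>K^4/4+6\ge\UCB_{t-1}(\pi').
\]
In such a round, exact \textsc{H-MARL} plays $\pi$ and incurs regret $K^4/4$.

\paragraph{The exponent of $L_\pi$.}
Let $\sigma_t=\phi$ for all $t$, and take $\delta=1/2$. Then $\I_T=7T$, and $R(T)=TK^4/4$ surely. The bound \eqref{eq:published} would give $R(T)=\mathcal O(TK^{7/2})$. For every $T$, this fails as $K\to\infty$.

\paragraph{The additive $\log(1/\delta)$.}
Now let $\sigma_t=\phi$ until the data contain a positive state, and $\sigma_t=0$ afterwards. At most one round contributes to the sum defining $\I_T$, so $\I_T\le7$. An episode of $\pi$ with $w_0=-1$ visits no positive state. Thus $R(T)=TK^4/4$ with probability at least $2^{-(T-1)}$, which exceeds $\delta:=2^{-T}$. Even with $L_\pi^H$ in place of $L_\pi^{H/2}$, the bound \eqref{eq:published} would force
\[
TK^4=\mathcal O\big((K^7+T)\sqrt T\big).
\]
At $T=K^7$ this says $K^{11}=\mathcal O(K^{10.5})$, which is false. So the additive form needs a restriction on $T$, as in \eqref{eq:form2}, while Theorem~\ref{thm:main} and \eqref{eq:form1} need none.

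\end{document}
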